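\documentclass[]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\title{Counting the eigenvalues of a preconditioned Helmholtz operator with an
absorbing layer: Weyl laws for abrupt shifts and for tapered shifts on a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the high-frequency eigenvalue distribution of the
continuous Helmholtz operator in dimension $d\ge2$, with an absorbing layer and
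an exactly inverted complex shifted Laplacian preconditioner. The medium and the
shift are only bounded and measurable. The shift is confined to the physical
domain and covers the inhomogeneity. It is shown in two cases that the
eigenvalues follow a Weyl law on a circle through the origin. In the first the
shift is bounded below on its support, which is arbitrary, and the layer may be
truncated. In the second the shift is positive inside a ball and may vanish
arbitrarily fast at its boundary. Here the medium is homogeneous near that
boundary, the layer is untruncated, and a set of wave numbers $k$ of density zero
is excluded. In both cases every neighborhood of the origin contains on the order
of $k^d$ eigenvalues, so there is no spectral gap that is independent of the wave
number.
\end{abstract}

\section{Introduction}
Time-harmonic waves in acoustics, geophysics and quantum scattering are described
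by the Helmholtz equation
\begin{equation}\label{eq:helm}
  Hu(x)\equiv\left[-\triangle-k^2n(x)\right]u(x)=f(x),\qquad x\in\R^d,
\end{equation}
where $k$ is the wave number and $n$ is the squared refractive index. In a
computation the physical domain is surrounded by an absorbing layer, such as a
perfectly matched layer \cite{B94} or exterior complex scaling (ECS)
\cite{AC71,MBR04}, which selects the outgoing solution.

Krylov methods for \eqref{eq:helm} are often preconditioned with a damped
Helmholtz operator that multigrid can invert. This idea goes back to \cite{BGT83}
and led to the complex shifted Laplacian \cite{EVO04,EOV06} and to the closely
related complex stretched grid \cite{RVZ10}. For shifted preconditioners the
eigenvalues are known to lie in a disc that has the origin on its boundary
\cite{GEV07}, and they stay away from the origin in nontrapping situations if the
relative shift is a small multiple of $1/k$ \cite{GGS15}. Neither result says
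where in the disc they lie when the relative shift is fixed. With reflecting walls
they lie on the boundary circle, but an absorbing layer pulls them inside.

Reps and Vanroose \cite{RV12} asked whether this effect is uniform in $k$. They
studied a one-dimensional model in which the preconditioner agrees with $H$ in the
layer and is a multiple of a shifted operator in the physical domain. With a
matching condition that depends on the eigenvalue, and under which the interface
does not reflect, they found that the spectrum lies on a curve that avoids the
origin and does not depend on $k$. They attributed the loss of this gap in
computations to the discretization, and they expected similar behavior in higher
dimensions and for variable media.

In this paper we study the question for the continuous problem in every dimension
$d\ge2$. The preconditioner is $M=H-ik^2W$ with the usual transmission
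conditions. The profile $W\ge0$ vanishes in the layer, and $n$ and $W$ are bounded
measurable functions with $\inf n>0$ and $|n-1|\le C_0W$. We prove that the
eigenvalues $\mu_j$ of $M^{-1}H$ satisfy the \emph{Weyl law}
\begin{equation}\label{eq:weyl}
  \frac1{k^d}\sum_j f(\mu_j)\ \longrightarrow\
  \frac1{(2\pi)^d}\int_{\{W>0\}}\int_{\R^d}
  f\left(\frac{|\xi|^2-n(x)}{|\xi|^2-n(x)-iW(x)}\right)d\xi\,dx
\end{equation}
as $k\to\infty$, for every continuous $f$ that vanishes near $1$, in the following
two cases.
\begin{itemize}
\item \emph{Abrupt shifts} (Theorem~\ref{thm:abrupt}). $W$ is bounded below on the
  set $\{W>0\}$, which may have any shape. The layer is truncated or untruncated,
  and $k$ runs through all real values.
\item \emph{Tapered shifts} (Theorem~\ref{thm:tapered}). $W$ is locally bounded
  below inside a ball, vanishes outside it, and may tend to zero arbitrarily fast
  at the sphere. We assume $n=1$ near the sphere and an untruncated layer, and $k$
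  runs through a set of density one.
\end{itemize}
The limit in \eqref{eq:weyl} is carried by the circle $|\mu-\frac12|=\frac12$, has
positive density at the origin, and is the same as with reflecting walls. To
leading order the layer therefore has no effect on the eigenvalues.

The second case is the main result. A smooth taper reflects less than any power of
$1/k$, so one might expect it to restore the reflectionless picture of
\cite{RV12}. Indeed a law like \eqref{eq:weyl} is not a general feature of
non-self-adjoint operators. It fails for a homogeneous medium if a constant shift
is continued through the layer (Section~\ref{sec:consequences}). For general smooth
symbols it is known after a random perturbation \cite{HS08}. In the related problem
of scattering resonances, Weyl asymptotics have been obtained for radial potentials
that jump at the boundary \cite{Z89,St06}, for smooth strictly convex transparent
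obstacles \cite{CPV01}, for generic potentials \cite{Ch12,DV14}, and after a random
perturbation \cite{Sj14}. Theorem~\ref{thm:tapered} holds for each individual
profile, with no symmetry of its values, no condition on its rate of vanishing and
no randomness. To our knowledge no such result was available.

Several ingredients come from earlier work. The first case is an operator version
of the principle behind Tilli's theorem on Toeplitz matrices \cite{T99,GS07}. In
the second case we use the sign of the perturbation at imaginary frequencies, as do
Lax and Phillips \cite{LP69} and Vasy \cite{V97}. We also use plurisubharmonicity
in a coupling constant, as does Christiansen \cite{Ch05}, and an upper bound by
Bessel functions in the manner of Stefanov \cite{St06}. That upper bound is not
harmonic, so its sharpness on the imaginary axis says nothing about real $k$. The
new step is a family of complex curves, on which the shift is exponentially small,
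along which the bound \emph{is} harmonic. The maximum principle on these curves
carries the information from imaginary to real wave numbers.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:wall} compares it with
a closed cavity. Abrupt and tapered shifts are treated in
Sections~\ref{sec:abrupt} and~\ref{sec:tapered}, and
Section~\ref{sec:consequences} draws the consequences for the spectral gap.

\section{Model problem}\label{sec:model}
Throughout, $d\ge2$ and the physical domain is the unit ball $\B$. The functions
$n$ and $W$ are real, bounded and measurable, the set $\Omega=\{W>0\}\subset\B$ has
positive measure, and
\begin{equation}\label{eq:standing}
  n\ge n_0>0,\qquad W\ge0,\qquad |n-1|\le C_0W .
\end{equation}
We put $c_0=n_0/\|W\|_\infty$, so that $n\ge c_0W$. The constants $C,c>0$ do not
depend on $k$. Inner products are linear in the second argument, $s_j(A)$ are the
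singular values of $A$, and $x_\pm=\max(\pm x,0)$.

\subsection{The Helmholtz problem with ECS}
Outside $\B$ the radius $\rho$ is replaced by $1+(\rho-1)e^{i\theta}$, with
$0<\theta<\pi/2$. If this contour is not truncated we speak of the \emph{exact
layer}. Inside $\B$ it is equivalent to the Sommerfeld radiation condition. A
\emph{truncated layer} ends in a Dirichlet condition at a fixed complex radius
$R_z$, where $|R_z|>1$ and $0<\arg R_z<\pi/2$.

Let $Y_\alpha$ be a real orthonormal basis of spherical harmonics, of degrees
$\ell_\alpha$, and set
\[
  \nu_\alpha=\ell_\alpha+\tfrac d2-1,\qquad
  \psi_\alpha(x)=|x|^{1-d/2}J_{\nu_\alpha}(k|x|)\,Y_\alpha(x/|x|).
\]
The $\psi_\alpha$ are orthogonal on every shell centered at the origin, and
\begin{equation}\label{eq:N}
  r^{1-d}\,\#\{\alpha:\nu_\alpha\le r\nu\}\to N(\nu):=\frac{2\nu^{d-1}}{(d-1)!}
  \qquad(r\to\infty).
\end{equation}
Let $G$ be the outgoing inverse of $-\triangle-k^2$, and write $\psi\otimes\psi$ for
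the operator with kernel $\psi(x)\psi(y)$. For $k>0$, separation of variables gives
the following identities between kernels on $\B\times\B$:
\begin{equation}\label{eq:green}
  G-\overline G=i\pi\sum_\alpha\psi_\alpha\otimes\psi_\alpha,\qquad
  G_R=G-\frac{i\pi}2\sum_\alpha
  \frac{H^{(1)}_{\nu_\alpha}(kR)}{J_{\nu_\alpha}(kR)}\,\psi_\alpha\otimes\psi_\alpha .
\end{equation}
Here $G_R$ is the inverse with a Dirichlet condition at radius $R$. The choice
$R=R_z$ gives the truncated layer. From now on $R$ denotes a real number
$R(k)\in[2,2+1/k]$ such that $J_{\nu_\alpha}(kR)\ne0$ for all $\alpha$. It
describes a \emph{reflecting wall}, and the kernel of $G_R$ is real.

\subsection{The preconditioned operator}
On $L^2(\Omega)$ define the bounded multiplier $q(t)$ and the compact
Lippmann--Schwinger operator $V$ by
\[
  q(t)=\frac{n-1}{W}+t,\qquad V=k^2W^{1/2}GW^{1/2}.
\]
The resolvent identity gives
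\begin{equation}\label{eq:K}
  K(k,t):=k^2W^{1/2}(H-k^2tW)^{-1}W^{1/2}=(I-Vq(t))^{-1}V .
\end{equation}
We write $K=K(k,i)$ and $U=I+2iK$. Since $M^{-1}H=I+ik^2M^{-1}W$, the eigenvalues
$\mu_j\ne1$ of $M^{-1}H$ are those of $I+iK$, with the same algebraic
multiplicities. Hence $w_j=2\mu_j-1$ are the eigenvalues of $U$ other than $1$.
They correspond to the values $t$ for which $Hu=k^2tWu$ has a nontrivial solution,
through
\begin{equation}\label{eq:mobius}
  \mu=\frac{t}{t-i},\qquad w(t)=\frac{t+i}{t-i}.
\end{equation}
Replacing $G$ by $G_R$ defines $V_R$, $K_R$ and $U_R$, and likewise for $R_z$.

\begin{lem}\label{lem:basic}
(a) Let $k>0$. Then $I-Vq(t)$ is invertible for $\Im t>0$, and $I-V_Rq(t)$ is
invertible for $\Im t\ne0$. Moreover $\|U\|\le1$ and $U_R$ is unitary.

(b) $K(k,t)$ is holomorphic on
$\D=\{(k,t):\Im k>0,\ \Im(k(t+c_0))>0\}$, and it extends continuously to the
points with $k>0$, $\Im t>0$. On all these points
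\begin{equation}\label{eq:Kbound}
  \|K(k,t)\|\le \frac{|k|}{\Im(k(t+c_0))}.
\end{equation}
\end{lem}
\begin{proof}
Let $(H-k^2tW)u=W^{1/2}f$ and $g=k^2W^{1/2}u$.

(a) Green's identity gives
\[
  \Im\langle f,g\rangle=\Im t\,\|g\|^2+k^2\Im\int_{\partial\B}\bar u\,\partial_\rho u .
\]
The last term is nonnegative for outgoing $u$ and is zero for the wall. With $f=0$
this proves injectivity, and invertibility follows from compactness. With $t=i$
and $\|Uf\|^2=\|f\|^2-4\Im\langle f,g\rangle+4\|g\|^2$ it shows that $U$ is a
contraction and $U_R$ an isometry. As $U_R-I$ is compact, $U_R$ is unitary.

(b) For $\Im k>0$ we have
\begin{multline*}
  -\Im\big(\bar k\langle u,(H-k^2tW)u\rangle\big)
  =\Im k\,\|\nabla u\|^2\\
  +|k|^2\int\big[(n-c_0W)\Im k+W\Im(k(t+c_0))\big]|u|^2 .
\end{multline*}
On $\D$ the bracket is bounded below by a positive constant, so the operator is
invertible on $\R^d$. Keeping only the last term in the bracket gives
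\eqref{eq:Kbound}. The extension follows from (a), \eqref{eq:K} and the continuity
of $V$ in $k$.
\end{proof}

\subsection{Size of the partial waves}
For $\nu\ge0$ and $\Im z>0$ define, with principal branches,
\[
  \Phi(\nu,z)=\sqrt{\nu^2-z^2}-\nu\log\big(\nu+\sqrt{\nu^2-z^2}\big)+\nu\log z,
  \qquad \varphi=\Re\Phi .
\]
We extend $\varphi$ to real $z\neq0$ by continuity. It is homogeneous of degree one
in $(\nu,z)$ and harmonic in $z$. Differentiation gives
\begin{equation}\label{eq:deriv}
  \partial_\nu\varphi=-\log\left|\frac{\nu+\sqrt{\nu^2-z^2}}{z}\right|,\qquad
  z\,\partial_z\Phi=\sqrt{\nu^2-z^2}.
\end{equation}
For $\Im z>0$ the first expression is negative when $\nu>0$, so $\varphi$ is
strictly decreasing in $\nu$. Since $\Re\sqrt{\nu^2-z^2}\ge\Im z$, we also have, for
$0<\rho\le1$,
\begin{equation}\label{eq:phi}
\begin{gathered}
  \varphi(\nu,\rho z)\le\varphi(\nu,z)-(1-\rho)\Im z,\qquad
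  \varphi(\nu,z)\le\varphi(0,z)=\Im z,\\
  \varphi(\nu,z)\le-\nu\quad\text{if }\nu\ge10|z| .
\end{gathered}
\end{equation}
We use three standard estimates, each uniform in $\nu\ge0$:
\begin{align}
  |J_\nu(z)|&\le e^{\varphi(\nu,z)} &&(\Im z\ge0),\label{eq:B1}\\
  I_\nu(x)^2&\ge c\,(\nu+x)^{-1}e^{2\varphi(\nu,ix)}&&(x\ge1),\label{eq:B2}\\
  |H^{(1)}_\nu(z)/J_\nu(z)|&\le Ce^{-2\varphi(\nu,z)}.\label{eq:B3}
\end{align}
The last one holds for $|z|\ge1$ on a fixed ray in the open upper half-plane, and
for real $z$ with $1\le z\le\nu/2$. For real $z$, \eqref{eq:B1} is
\cite[(10.14.1), (10.14.5)]{DLMF}. It extends to $\Im z>0$ by the
Phragm\'en--Lindel\"of principle, applied to the bounded function $J_\nu e^{-\Phi}$.
The other two follow from the uniform expansions for large order, and for bounded
order from those for large argument \cite[\S\S10.19, 10.40, 10.41]{DLMF},
\cite{O97}.

\section{Eigenvalues of the problem with a reflecting wall}\label{sec:wall}
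We first determine the spectrum of the closed problem. We then reduce the open
problem to a lower bound for one determinant. Let $c_d=(2\pi)^{-d}|\B|$.

\begin{prop}\label{prop:wall}
The eigenvalues of $I+iK_R$ satisfy \eqref{eq:weyl} as $k\to\infty$.
\end{prop}
\begin{proof}
Let $N_k(t)$ be the number of nonpositive eigenvalues of the Dirichlet operator
$H-k^2tW$ on $\{|x|<R\}$. Weyl's law for bounded measurable potentials \cite{BS80}
and monotonicity in $R$ give
\[
  k^{-d}N_k(t)\to c_d\int_{|x|<2}(n+tW)_+^{d/2}\,dx .
\]
A null vector $u\ne0$ of this operator has $Wu\ne0$. Otherwise, by
\eqref{eq:standing}, it would solve the free Dirichlet problem, which the choice of
$R$ excludes. So the eigenvalues cross zero strictly downwards as $t$ increases,
and the number of crossings in $(t_1,t_2]$ is $N_k(t_2)-N_k(t_1)$. Because $U_R$ is
unitary, the crossings account through \eqref{eq:mobius} for all its eigenvalues
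other than $1$, with multiplicity. Finally, the limit of
$k^{-d}(N_k(t_2)-N_k(t_1))$ equals $(2\pi)^{-d}$ times the volume of
$\{(x,\xi):x\in\Omega,\ t_1<(|\xi|^2-n)/W\le t_2\}$.
\end{proof}

\begin{lem}\label{lem:compare}
For large $k$, $\sum_j s_j(U-U_R)^{1/2}\le Ck^{d-1}$. The operator $U_{R_z}$ is well
defined and uniformly bounded for large $k$, and the same estimate holds for
$U_{R_z}-U_R$.
\end{lem}
\begin{proof}
With $q=q(i)$, \eqref{eq:K} gives
\begin{equation}\label{eq:second}
  K-K_R=(I+Kq)(V-V_R)(I+qK_R).
\end{equation}
The outer factors are bounded by Lemma~\ref{lem:basic}. The operator $G-G_R$ is
diagonal in the orthogonal system $\psi_\alpha$. For $\nu_\alpha\ge6k$, by
\eqref{eq:B1}, \eqref{eq:B3} and \eqref{eq:deriv}, its singular values are at most
\[
  Ce^{2\varphi(\nu_\alpha,k)-2\varphi(\nu_\alpha,kR)}\le Ce^{-\nu_\alpha}.
\]
The other $\alpha$ contribute an operator of rank $O(k^{d-1})$. Since
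$\|K-K_R\|\le2$, the first claim follows.

For the truncated layer, \eqref{eq:deriv} shows that $\varphi(\nu,z)$ is
nondecreasing in $\arg z\in[0,\pi/2]$. On the ray through $R_z$ we have
$\Re\sqrt{\nu^2-z^2}\ge c(\nu+|z|)$. Therefore
$\varphi(\nu,kR_z)-\varphi(\nu,k)\ge c(\nu+k)$, and the singular values of
$G-G_{R_z}$ are at most $Ce^{-c(\nu_\alpha+k)}$. As $(I-Vq)^{-1}=I+Kq$ is bounded, a
Neumann series shows that $K_{R_z}$ exists and is bounded for large $k$. We can now
repeat the first argument with $V_{R_z}$ in place of $V$.
\end{proof}

In the rest of this section and in Section~\ref{sec:abrupt}, $U$ may also stand for
$U_{R_z}$. Define
\begin{equation}\label{eq:F}
  F(z)=\det\big((U-z)(U_R-z)^{-1}\big),\qquad v=\log|F| .
\end{equation}
The function $F$ is holomorphic off the unit circle, with $F(\infty)=1$, and
meromorphic on $\C\setminus\{1\}$. Its order at a point is the algebraic
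multiplicity of that point as an eigenvalue of $U$, minus its multiplicity for
$U_R$ \cite[Ch.~IV]{GK69}. Writing $w_j^R$ for the eigenvalues of $U_R$, we get
\begin{equation}\label{eq:lelong}
  \sum_jf(w_j)-\sum_jf(w_j^R)=\frac1{2\pi}\int_\C v\,\triangle f\,dA,
  \qquad f\in C^2_c(\C\setminus\{1\}).
\end{equation}
From $|\det(I+X)|\le\prod_j(1+s_j(X))$, the inequality $\log(1+x)\le\sqrt x$ and
Lemma~\ref{lem:compare},
\begin{equation}\label{eq:vplus}
  v(z)\le Ck^{d-1}\big||z|-1\big|^{-1/2}.
\end{equation}
The mean of $v$ over a circle $|z|=\rho>1$ is at least $v(\infty)=0$. Hence for each
fixed $\rho>1$,
\begin{equation}\label{eq:vout}
  \int_{1<|z|<\rho}|v|\,dA+\int_{|z|<1}v_+\,dA\le Ck^{d-1}.
\end{equation}

\begin{prop}\label{prop:criterion}
Let $L$ be a fixed compact subset of the open unit disc. If
$\max_Lv\ge-o(k^d)$ as $k\to\infty$ through some set, then \eqref{eq:weyl} holds
along that set.
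\end{prop}
\begin{proof}
Let the maximum be attained at $z_0$. Compose $v$ with an automorphism of the disc
that maps $0$ to $z_0$, and apply the area sub-mean value inequality. The Jacobian
lies between two positive constants that depend only on $L$, so
\[
  \int_{|z|<1}v_-\,dA\le C\Big(v_-(z_0)+\int_{|z|<1}v_+\,dA\Big)=o(k^d).
\]
By \eqref{eq:vout}, the right-hand side of \eqref{eq:lelong} is $o(k^d)$.
Proposition~\ref{prop:wall} now gives \eqref{eq:weyl} for smooth test functions of
compact support. The eigenvalues are uniformly bounded, so the general case follows
by approximation.
\end{proof}

\section{Eigenvalues of the preconditioned problem with an abrupt shift}
\label{sec:abrupt}
If $W$ is bounded below on $\Omega$, the limiting spectrum of the closed problem
leaves an arc of the circle empty. The lower bound for $F$ outside the disc then
passes through this opening.

\begin{thm}\label{thm:abrupt}
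Assume \eqref{eq:standing} and $W\ge w_0>0$ on $\Omega$. Then \eqref{eq:weyl} holds
as $k\to\infty$, both for the exact layer and for every truncated layer.
\end{thm}
\begin{proof}
On $\Omega$ we have $(|\xi|^2-n)/W\ge-\|n\|_\infty/w_0$. By
Proposition~\ref{prop:wall}, the limiting distribution of the $w_j^R$ vanishes on an
open arc $\gamma$ of the unit circle that does not contain $1$. Choose a closed disc
$\{|z-z_*|\le\rho\}$ with $|z_*|>1$ that meets the open unit disc and meets the
unit circle only in $\gamma$. Let
\[
  f(z)=\Big(\log\frac{\rho}{|z-z_*|}\Big)_+^3,
\]
modified in a small neighborhood of $z_*$ so that $f\ge0$ and $f\in C^2$. In the
unit disc $\triangle f\ge0$, and $\triangle f\ge c$ on some closed disc $L$ in its
interior. The left-hand side of \eqref{eq:lelong} is at least
$-\sum_jf(w_j^R)=-o(k^d)$. Together with \eqref{eq:vout} this gives
\[
  c\int_Lv_-\,dA\le\int_{|z|<1}v_-\,\triangle f\,dA\le o(k^d).
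\]
So $\max_Lv\ge-o(k^d)$, and Proposition~\ref{prop:criterion} applies.
\end{proof}

\section{Eigenvalues of the preconditioned problem with a tapered shift}
\label{sec:tapered}
When $W$ tends to zero at the edge of its support, the limit in \eqref{eq:weyl}
occupies the whole circle and the previous argument is no longer available. We now
assume that there is an $a\in(0,1)$ such that
\begin{equation}\label{eq:tapered}
  n=1\ \text{ for }|x|>a,\qquad
  \operatorname*{ess\,inf}_{a\le|x|\le b}W>0\ \text{ for every }b\in(a,1).
\end{equation}
For example, $W$ may be any bounded continuous function that is positive in the
open ball, and $n$ any bounded measurable function with $\inf n>0$ that equals $1$
near the sphere.

\begin{thm}\label{thm:tapered}
Assume \eqref{eq:standing} and \eqref{eq:tapered}, and let the layer be exact. Then
there is a set $\mathcal K\subset(0,\infty)$ with
$|\mathcal K\cap(0,r)|/r\to1$ such that \eqref{eq:weyl} holds as $k\to\infty$ in
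$\mathcal K$.
\end{thm}

The proof takes up the rest of this section. We use the following compactness
theorem \cite[Theorems 3.2.12 and 3.2.13]{H94}. A sequence of subharmonic functions
on a connected open set that is locally uniformly bounded above either tends to
$-\infty$ locally uniformly, or has a subsequence that converges in
$L^1_{\rm loc}$ to a subharmonic function $u$. Along that subsequence
\begin{equation}\label{eq:hartogs}
  \limsup_j u_j(z_j)\le u(z)\qquad\text{whenever }z_j\to z .
\end{equation}
If the $u_j$ are plurisubharmonic, so is $u$.

\subsection{The scattering determinant}
Define $E:\ell^2\to L^2(\B)$ by $Ec=\sum c_\alpha\psi_\alpha$, and put
$B=kW^{1/2}E$. We write $B^T$ for the transpose without complex conjugation. For
$(k,t)$ as in Lemma~\ref{lem:basic}(b), and with $q=q(t)$, set
\begin{equation}\label{eq:S}
  T=B^T\big(q+qK(k,t)q\big)B,\qquad S(k,t)=\det(I+i\pi T).
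\end{equation}
This is the determinant of the scattering matrix of the medium $n+tW$. The operator
$B$ is Hilbert--Schmidt by \eqref{eq:phi} and \eqref{eq:B1}. So $S$ is holomorphic
on $\D$ and continuous up to $k>0$, $\Im t>0$. Since $q+qK(k,t)q=q(I-Vq)^{-1}$,
\begin{equation}\label{eq:Sratio}
  S(k,t)=\det\big((I-V^-q)(I-Vq)^{-1}\big),\qquad V^-:=V-i\pi BB^T .
\end{equation}
For $k>0$, \eqref{eq:green} says that $V^-$ is the complex conjugate of $V$.

\begin{lem}\label{lem:link}
Let $\T=\{|t-i|\le\frac12\}$. For large real $k$ and all $t\in\T$,
\[
  \max_{|z|\le1/3}v(z)\ge\log|S(k,t)|-Ck^{d-1}.
\]
\end{lem}
\begin{proof}
For $\Im t\ne0$ let $\delta(t)=\det\big((I-V_Rq(t))^{-1}(I-Vq(t))\big)$. We have
\[
  I-Vq(t)=(I-Vq(i))\,(I-(t-i)K),\qquad
  I-(t-i)K=\frac{w(t)-U}{w(t)-1},
\]
and the same identities hold for the wall. Hence $\delta(t)=\delta(i)F(w(t))$, with
$\delta(i)\ne0$. The kernel of $V_R$ is real, so \eqref{eq:Sratio} gives
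$S(k,t)=\overline{\delta(\bar t)}/\delta(t)$. Therefore
\[
  \log|S(k,t)|=v(w(\bar t))-v(w(t)).
\]
For $t\in\T$ we have $|w(\bar t)|\le\frac13$ and $|w(t)|\ge3$. For $|z|\ge3$,
\[
  1/F(z)=\det\big(I+(U_R-U)(U-z)^{-1}\big),
\]
and $\|U\|\le1$ together with Lemma~\ref{lem:compare} gives $-v(z)\le Ck^{d-1}$.
\end{proof}

We now put $k=r\kappa$ with $r\to\infty$. The set $\D$ is invariant under this
scaling. It is connected, and its sections for fixed $\kappa$ are half-planes that
contain $t=0$. The functions
\[
  u_r(\kappa,t)=r^{-d}\log|S(r\kappa,t)|
\]
are plurisubharmonic on $\D$. With $N$ from \eqref{eq:N}, define
\begin{equation}\label{eq:g}
  g(\kappa)=2\int_0^\infty\varphi(\nu,\kappa)_+\,dN(\nu).
\end{equation}
This function is continuous, and by \eqref{eq:phi} it satisfies
$0\le g(\kappa)\le C\Im\kappa$ for bounded $\kappa$.

\begin{lem}\label{lem:upper}
Let $(\kappa,t)$ range over a compact subset of $\D\cup\{\kappa>0,\ \Im t>0\}$, and
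let $D=\diag(e^{\varphi(\nu_\alpha,k)})$. Then $T=DXD$ with
\begin{equation}\label{eq:X}
  \|X\|\le Cr^2\big(|t|+e^{-(1-a)\Im k}\big).
\end{equation}
If the expression in parentheses is at most $Ce^{-r\tau}$ with $\tau\ge0$, then,
uniformly,
\begin{equation}\label{eq:upper}
  u_r(\kappa,t)\le\int_0^\infty\big(2\varphi(\nu,\kappa)-\tau\big)_+\,dN(\nu)+o(1).
\end{equation}
In particular $u_r\le g+o(1)$.
\end{lem}
\begin{proof}
By orthogonality, \eqref{eq:B1} and \eqref{eq:phi}, the norm of $ED^{-1}$ as a map
into $L^2(\{|x|<\rho\})$ is at most $e^{-(1-\rho)\Im k}$ for $\rho\le1$. The
multiplier $q-t$ is bounded and vanishes for $|x|>a$. Hence
\[
  \|BD^{-1}\|\le Cr,\qquad \|qBD^{-1}\|\le Cr\big(|t|+e^{-(1-a)\Im k}\big).
\]
Since $T=B^T(I+qK(k,t))qB$, these bounds and \eqref{eq:Kbound} give \eqref{eq:X}.
Next,
\[
  |S|=|\det(I+i\pi XD^2)|\le\prod_\alpha\big(1+\pi\|X\|e^{2\varphi(\nu_\alpha,k)}\big).
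\]
The factors with $\nu_\alpha\ge10|k|$ have a bounded product by \eqref{eq:phi}. The
logarithm of each of the $O(r^{d-1})$ other factors is at most
$r\,(2\varphi(\nu_\alpha/r,\kappa)-\tau)_++C\log r$. Summing and using
\eqref{eq:N} gives \eqref{eq:upper}.
\end{proof}

\subsection{Curves on which the bound is harmonic}
The function $g$ is not harmonic, because the set of partial waves that contribute
to it changes with $\kappa$. We hold this set fixed by letting $t$ depend on
$\kappa$. For $\lambda>0$ put
\begin{gather*}
  \G_\lambda=\{\kappa:\ \Im\kappa>0,\ \ 0<2\varphi(\lambda,\kappa)<(1-a)\Im\kappa\},\\
  t_r(\kappa)=\zeta_r\,e^{-2r\Phi(\lambda,\kappa)},\qquad
  g_\lambda(\kappa)=2\int_0^\lambda
  \big(\varphi(\nu,\kappa)-\varphi(\lambda,\kappa)\big)\,dN(\nu).
\end{gather*}
The imaginary part of $\Phi(\lambda,\cdot)$ is constant on the imaginary axis. We
can therefore choose $|\zeta_r|=1$ so that $\omega t_r>0$ there, where
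$\omega=e^{i\pi(d/2-1)}$.

The function $g_\lambda$ is harmonic in the upper half-plane. On compact subsets of
$\G_\lambda$ we have $t_r\to0$ uniformly and $|t_r|\ge e^{-(1-a)\Im k}$. So
\eqref{eq:upper} applies with $\tau=2\varphi(\lambda,\kappa)$. As $\varphi$
decreases in $\nu$, it gives
\begin{equation}\label{eq:leafupper}
  u_r(\kappa,t_r(\kappa))\le g_\lambda(\kappa)+o(1)
  \qquad\text{locally uniformly in }\G_\lambda .
\end{equation}
The sign of $W$ makes this bound sharp on the imaginary axis.

\begin{lem}\label{lem:lower}
If $\kappa\in\G_\lambda$ is purely imaginary, then
$u_r(\kappa,t_r(\kappa))\to g_\lambda(\kappa)$.
\end{lem}
\begin{proof}
Write $k=i\sigma$ and $t=t_r(\kappa)$. Then
$\psi_\alpha=e^{i\pi\nu_\alpha/2}\tilde\psi_\alpha$, where the function
$\tilde\psi_\alpha=|x|^{1-d/2}I_{\nu_\alpha}(\sigma|x|)Y_\alpha$ is real. Let
$\tilde Ec=\sum c_\alpha\tilde\psi_\alpha$ and $\Pi=\diag((-1)^{\ell_\alpha})$, so
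that $\diag(e^{i\pi\nu_\alpha})=\omega\Pi$. A diagonal similarity in \eqref{eq:S}
gives
\[
  S(k,t)=\det(I-i\Pi A),\qquad
  A=\pi\sigma^2\omega\,\tilde E^*W^{1/2}\big(q+qK(k,t)q\big)W^{1/2}\tilde E .
\]

\emph{Positivity of $A$.} Let $y=\tilde Ec$. We have $Wq=n-1+tW$ and
$\omega t=|t|$, and
\[
  \|qW^{1/2}y\|^2\le2|t|^2\int W|y|^2+C\int_{|x|<a}|y|^2 .
\]
With \eqref{eq:Kbound} this yields
\[
  \Re\langle c,Ac\rangle\ge\pi\sigma^2\Big(|t|(1-C|t|)\int W|y|^2
  -C\int_{|x|<a}|y|^2\Big).
\]
Fix $b$ with $(1+a)/2<b<1$. By \eqref{eq:tapered}, $W$ is bounded below on the shell
$b<|x|<(1+b)/2$. Orthogonality, the monotonicity of $I_\nu$, and
\eqref{eq:B1}--\eqref{eq:B2} give
\[
  \int W|y|^2\ge c_b\sum_\alpha|c_\alpha|^2
  \frac{e^{2\varphi(\nu_\alpha,bk)}}{\nu_\alpha+\sigma},\qquad
  \int_{|x|<a}|y|^2\le\sum_\alpha|c_\alpha|^2e^{2\varphi(\nu_\alpha,ak)} .
\]
By \eqref{eq:deriv},
$\varphi(\nu,bk)-\varphi(\nu,ak)\ge(b-a)\sqrt{\nu^2+\sigma^2}$. Since
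$|t|\ge e^{-(1-a)\sigma}$ and $2(b-a)>1-a$, the negative term can be absorbed for
large $r$, uniformly in $\alpha$. With a new constant $c_b>0$,
\begin{equation}\label{eq:A0}
  \Re A\ge A_0:=\diag\Big(c_b\,\sigma^2|t|\,
  \frac{e^{2\varphi(\nu_\alpha,bk)}}{\nu_\alpha+\sigma}\Big).
\end{equation}

\emph{Elimination of the high partial waves.} Call $\alpha$ low if
$\nu_\alpha\le\lambda r+\sqrt r$ and high otherwise, and mark the corresponding
blocks by $l$ and $h$. By \eqref{eq:deriv}, $\partial_\nu\varphi(\nu,k)\le-c$ for$\nu\ge\lambda r$. Using \eqref{eq:X} and $|t|=e^{-2\varphi(\lambda r,k)}$, the
trace norm of $A_{hh}$ is at most
\[
  Cr^2\sum_{\alpha\ \rm high}e^{-2c(\nu_\alpha-\lambda r)}\to0 .
\]
So $|\det(I-i\Pi_{hh}A_{hh})|\ge\frac12$ for large $r$. Put $Z=A+i\Pi$, so that
$I-i\Pi A=-i\Pi Z$ and $\Re Z=\Re A$. Block elimination gives
\[
  |S(k,t)|\ge\tfrac12|\det Z'|,\qquad Z'=Z_{ll}-Z_{lh}Z_{hh}^{-1}Z_{hl}.
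\]
Given $c_l$, let $c=(c_l,-Z_{hh}^{-1}Z_{hl}c_l)$. Then
\[
  \Re\langle c_l,Z'c_l\rangle=\Re\langle c,Zc\rangle
  \ge\langle c_l,(A_0)_{ll}c_l\rangle .
\]
A finite matrix with positive definite real part satisfies
$|\det Z'|\ge\det\Re Z'$. Hence $|S(k,t)|\ge\frac12\det(A_0)_{ll}$, and
\eqref{eq:N} gives
\[
  \liminf_{r\to\infty}u_r(\kappa,t_r(\kappa))\ge
  2\int_0^\lambda\big(\varphi(\nu,b\kappa)-\varphi(\lambda,\kappa)\big)\,dN(\nu).
\]
Let $b\to1$ and combine this with \eqref{eq:leafupper}.
\end{proof}

\begin{prop}\label{prop:limit}
Under the assumptions of Theorem~\ref{thm:tapered}, $u_r(\kappa,t)\to g(\kappa)$ in
$L^1_{\rm loc}(\D)$ as $r\to\infty$.
\end{prop}
\begin{proof}
Fix $\kappa_0$ with $\Im\kappa_0>0$. There is a unique $\lambda>0$ with
$\varphi(\lambda,\kappa_0)=0$, and for it $g_\lambda(\kappa_0)=g(\kappa_0)$. Along
each ray $\arg\kappa=\vartheta\in(0,\pi)$, the function $\varphi(\lambda,\kappa)$
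increases strictly from $-\infty$ to $+\infty$. It therefore vanishes at exactly one
radius $\rho(\vartheta)$, which depends continuously on $\vartheta$. Choose
$0<\vartheta_1<\vartheta_2<\pi$ with $\pi/2$ and $\arg\kappa_0$ in
$(\vartheta_1,\vartheta_2)$. For small $\varepsilon>0$ the strip
\[
  \Sigma=\{\varrho e^{i\vartheta}:\ \vartheta_1<\vartheta<\vartheta_2,\ \
  \rho(\vartheta)<\varrho<(1+\varepsilon)\rho(\vartheta)\}
\]
lies in $\G_\lambda$. It is connected, meets the imaginary axis, and has $\kappa_0$
on its boundary.

On each relatively compact subdomain of $\Sigma$, the function
\[
  y_r(\kappa)=u_r(\kappa,t_r(\kappa))-g_\lambda(\kappa)
\]
is subharmonic for large $r$. It is at most $o(1)$ by \eqref{eq:leafupper}, and it
tends to $0$ on the imaginary axis by Lemma~\ref{lem:lower}. By
\eqref{eq:hartogs}, every subsequential limit is a nonpositive subharmonic function
that vanishes at an interior point. Such a function is identically zero. Thus
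$y_r\to0$ in $L^1_{\rm loc}(\Sigma)$. In particular, for each $\kappa\in\Sigma$
there are points $\kappa_r\to\kappa$ with
\begin{equation}\label{eq:points}
  t_r(\kappa_r)\to0,\qquad u_r(\kappa_r,t_r(\kappa_r))\to g_\lambda(\kappa).
\end{equation}

By Lemma~\ref{lem:upper} and \eqref{eq:points}, every sequence $r\to\infty$ has a
subsequence along which $u_r$ converges in $L^1_{\rm loc}(\D)$. Let $u$ be a
plurisubharmonic limit. Then $u\le g$ everywhere, because $g$ is continuous. By
\eqref{eq:hartogs} and \eqref{eq:points}, $u(\kappa,0)\ge g_\lambda(\kappa)$ on
$\Sigma$. Upper semicontinuity then gives
\[
  u(\kappa_0,0)\ge g_\lambda(\kappa_0)=g(\kappa_0).
\]
So the subharmonic function $t\mapsto u(\kappa_0,t)$ attains its upper bound
$g(\kappa_0)$ at the interior point $t=0$ of its half-plane, and it is constant.
As $\kappa_0$ was arbitrary, $u=g$.
\end{proof}

\subsection{Return to real wave numbers}
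\begin{proof}[Proof of Theorem~\ref{thm:tapered}]
Let $Q=\{\frac12\le\Re\kappa\le\frac52,\ 0\le\Im\kappa\le\frac14\}$. On $Q\times\T$
we have $\Im(\kappa(t+c_0))\ge\frac18$. By Lemma~\ref{lem:upper} there are
$\varepsilon_r\to0$, $\varepsilon_r\ge0$, such that
\[
  u_r(\kappa,t)-\varepsilon_r\le C\Im\kappa\qquad\text{on }Q\times\T .
\]
Fix $t\in\T$, $0<\rho\le\frac18$ and $x\in[1-\rho,2+\rho]$. The upper half-disc with
center $x$ and radius $2\rho$ lies in $Q$. Its harmonic measure at $x+i\rho$ has
density at least $c/\rho$ on $[x-\rho,x+\rho]$. The function $u_r-\varepsilon_r$ is
subharmonic in the half-disc and upper semicontinuous on its closure. It is
nonpositive on the diameter and at most $2C\rho$ on the arc. Therefore
\[
  \frac c\rho\int_{x-\rho}^{x+\rho}\big(\varepsilon_r-u_r(x',t)\big)\,dx'
  \le\varepsilon_r-u_r(x+i\rho,t)+2C\rho .
\]
Integrate over $x\in[1-\rho,2+\rho]$ and $t\in\T$, and average over
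$\rho\in[\rho_0,2\rho_0]$, where $\rho_0\le\frac1{16}$. On the right, $(x+i\rho,t)$
then ranges over a compact subset of $\D$. Proposition~\ref{prop:limit} and
$g\ge0$ give
\[
  \limsup_{r\to\infty}\int_1^2\int_\T u_r(x',t)_-\,dA(t)\,dx'\le C\rho_0 .
\]
Since $\rho_0$ is arbitrary, the function
\[
  \eta(k)=k^{-d}\int_\T\big(\log|S(k,t)|\big)_-\,dA(t)
\]
satisfies $r^{-1}\int_r^{2r}\eta(k)\,dk\to0$. By Chebyshev's inequality on dyadic
intervals, $\eta(k)\to0$ along a set $\mathcal K$ of density one.
Lemma~\ref{lem:link} gives $\max_{|z|\le1/3}v\ge-o(k^d)$ along $\mathcal K$, and
Proposition~\ref{prop:criterion} completes the proof.
\end{proof}

\section{Consequences for the spectral gap}\label{sec:consequences}
\begin{cor}\label{cor:count}
Let $k\to\infty$ under the assumptions of Theorem~\ref{thm:abrupt}, or in
$\mathcal K$ under those of Theorem~\ref{thm:tapered}. For $0<\delta<1$ and
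$\delta'=\delta/\sqrt{1-\delta^2}$,
\[
  \frac{\#\{j:|\mu_j|<\delta\}}{k^d}\to
  c_d\int_\Omega\Big[(n+\delta'W)^{d/2}-(n-\delta'W)_+^{d/2}\Big]dx>0 .
\]
In particular $\min_j|\mu_j|\to0$.
\end{cor}
\begin{proof}
For real $t$, $|t/(t-i)|<\delta$ means $|t|<\delta'$. The limit measure in
\eqref{eq:weyl} has no atoms, so the law applies to the indicator function of
$\{|\mu|<\delta\}$.
\end{proof}

For small $\delta$ the limit is
$\delta\,d\,c_d\int Wn^{d/2-1}dx+o(\delta)$. A deflation that creates a fixed gap by
removing eigenvectors must therefore remove on the order of $k^d$ of them.

When $n=1$ and the layer is exact, the nonzero eigenvalues of $V$ are the numbers
$1/t$ with $t$ as in \eqref{eq:mobius}. Corollary~\ref{cor:count} then says that
the spectral radius of $V$ tends to infinity. So for each fixed contrast $t\ne0$
the Born series $\sum(tV)^m$ diverges for all large $k$ covered by the corollary,
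however smooth $W$ is.

It matters that the shift stops at the layer. Suppose that $n=1$ and that a constant
shift $M=H-i\varepsilon k^2$ is used in a truncated layer as well. The eigenvalues
of $-\triangle$ lie on the ray $R_z^{-2}(0,\infty)$. Those of $M^{-1}H$ then lie on
a fixed arc that avoids the origin, as observed in one dimension in \cite{RV12}.
This gap is special to the homogeneous medium, as the next result shows. Call $k$
with $-\pi<\arg k<0$ a \emph{resonance} of the medium $n+tW$ if $I-Vq(t)$, continued
across the positive real axis, is not invertible at $k$.

\begin{cor}\label{cor:res}
Assume \eqref{eq:standing} and \eqref{eq:tapered}. For all real $t>-c_0$ outside a
set of logarithmic capacity zero, and for every $\delta>0$, the number
$N_{t,\delta}(r)$ of resonances of $n+tW$ with $|k|\le r$ and $-\delta<\arg k<0$,
counted with multiplicity, satisfies
\[
  \limsup_{r\to\infty}r^{-d}N_{t,\delta}(r)>0 .
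\]
\end{cor}
\begin{proof}
By analytic continuation from $k>0$, the operator $V^-(k)$ is the complex conjugate
of $V(\bar k)$. By \eqref{eq:Sratio}, for real $t>-c_0$ the zeros of $S(\cdot,t)$ in
the upper half-plane are the conjugates of the resonances.

Let $L$ be a closed disc in $\{|\kappa|<1,\ 0<\arg\kappa<\min(\delta,\pi)\}$. The
set of $t$ with $L\times\{t\}\subset\D$ is open and convex, and it contains
$(-c_0,\infty)$. On this set the functions
\[
  m_r(t)=\int_L\big(u_r(\kappa,t)-g(\kappa)\big)\,dA(\kappa),\qquad r=1,2,\dots,
\]
are subharmonic and locally uniformly bounded above. They tend to $0$ in
$L^1_{\rm loc}$ by Proposition~\ref{prop:limit}. By the Brelot--Cartan theorem
\cite[Theorem 3.4.3]{R95}, $\limsup_rm_r(t)=0$ outside a polar set. For such $t$,
since $u_r\le g+o(1)$, a subsequence of $u_r(\cdot,t)$ tends to $g$ in $L^1(L)$.

Along this subsequence, the number of zeros in $rL$ is at least $r^d/(2\pi)$ times
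the mass of $\triangle g$ in the interior of $L$, up to $o(r^d)$. This mass is
positive by \eqref{eq:g}. Indeed, each $\varphi(\nu,\cdot)_+$ is subharmonic, and it
is not harmonic in any open set that meets the curve $\varphi(\nu,\cdot)=0$. These
curves meet the interior of $L$ for an interval of values of $\nu$. Finally, take
the union of the exceptional sets for $\delta=1,\frac12,\frac13,\dots$
\end{proof}

A resonance $k_*$ with $-\theta<\arg k_*<0$ has an eigenfunction on the untruncated
ECS domain \cite{DZ19}. For the medium $\tilde n=n+tW$ and the preconditioner
$M=H-i\varepsilon k^2\tilde n$, shifted everywhere, this gives the eigenvalue
\[
  \mu=\frac{k_*^2-k^2}{k_*^2-k^2-i\varepsilon k^2}.
\]
Taking $k=|k_*|$, we see that for the media in Corollary~\ref{cor:res} this
preconditioner also has eigenvalues that tend to zero along a sequence
$k\to\infty$. For potentials of fixed sign, Christiansen \cite{Ch05} obtained the
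order of growth of the total number of resonances for quasi-every coupling
constant. Corollary~\ref{cor:res} gives the full order $r^d$ in arbitrarily thin
sectors, for perturbations of the index that satisfy \eqref{eq:tapered}.

\section{Discussion and Conclusions}
We have determined the limiting spectrum of the shifted Laplacian preconditioned
Helmholtz operator for rough media in every dimension $d\ge2$, when the shift covers
the inhomogeneity and stops at the layer. For abrupt shifts the result holds for
any support, for exact and truncated layers, and for all wave numbers. For tapered
shifts on a ball, with a medium that is homogeneous near the sphere and an exact
layer, it holds for a set of wave numbers of density one. In both cases all but
$o(k^d)$ of the eigenvalues outside a neighborhood of $1$ approach the circle
through the origin, with the distribution of a closed cavity.

The mechanism is reflection at the edge of the shift. A compactly supported taper
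can make this reflection smaller than any power of $1/k$. On the exponential scale
that governs the eigenvalues, however, Proposition~\ref{prop:limit} shows that all
profiles satisfying \eqref{eq:tapered} reflect equally well. The one-dimensional
calculation in \cite{RV12} is consistent with this, since its matching condition
removes the reflection altogether. Our theorems show that with the usual
transmission conditions the gap is already absent before any discretization.

The results concern eigenvalues of a nonnormal operator. They exclude a convergence
proof based on a spectral gap that is uniform in $k$, but they do not by themselves
give iteration counts. We have not treated discretized operators or the interface
conditions of the complex stretched grid. We do not know whether
Theorem~\ref{thm:tapered} holds for all wave numbers, for truncated layers, or for
supports other than a ball. The proof uses the ball to construct the curves
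$t_r(\kappa)$, and it uses the exact layer to follow them to the imaginary axis.

\end{document}
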